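# The number of nondominated extreme points under Gaussian perturbation: all moments and a quasi-polynomial tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We study linear programs with a fixed number of objectives whose normalized data carry independent Gaussian errors of standard deviation σ. We prove that every moment of the number of nondominated extreme points is bounded by a polynomial in the dimensions and 1/σ. The probability of exceeding a polynomial threshold by a factor $e^t$ decreases like $\exp(-ct^2)$, where $1/c$ is at most logarithmic in the dimensions.*

*For two objectives this strengthens the smoothed shadow bound of Spielman and Teng from a bound on the expectation to one that fails with superpolynomially small probability.*

*An example shows that $t^2$ cannot be replaced by any power of $t$ higher than the third.*

## 1. INTRODUCTION

The Multicriteria Simplex Method of Yu and Zeleny (Ref. 1) lists the set $N_{ex}$ of nondominated extreme points of a linear program with $l$ objectives. Its authors found that the computing time depends heavily on $|N_{ex}|$. One of their test problems has up to 12,870 bases, yet only 3 nondominated extreme points with three objectives and 70 with five. In the worst case, however, $|N_{ex}|$ is exponential already for $l=2$ (Ref. 2). We ask how reliably $N_{ex}$ is small when arbitrary data are slightly perturbed.

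For $l=2$ this is the setting of the smoothed analysis of the simplex method. Spielman and Teng (Ref. 3) proved that the *expected* number of vertices of a two-dimensional shadow is polynomial. Their bound was improved in Ref. 4-7, the last of which has order $\sigma^{-3/2}$ in the noise. Ref. 8 reaches $\sigma^{-1/2}$ when one objective is chosen at random. An average-case analysis for several objectives is given in Ref. 9.

An expectation bound still allows one problem in $T$ to be $T$ times larger than the bound. It also says nothing about the mean cost of a method whose work is quadratic in $|N_{ex}|$. Higher moments are known for multiobjective 0-1 programs with perturbed objectives (Ref. 10, 11). Concentration of the shadow is known for constraints drawn uniformly from a sphere (Ref. 12). We know of no published polynomial bound on even the second moment in the model of Ref. 3. Here we bound all moments, for any number of objectives.

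We use the following notation. The $i$th row of $A$ is $A^i$, and $\|\cdot\|$ is the Euclidean norm. The $l$ components of $Cx$ are to be maximized over a polyhedron $X\subset R^n$. A point of $X$ is nondominated if and only if it maximizes $\lambda Cx$ for some $\lambda>0$ (Ref. 1, Theorem 1.1; $X$ need not be bounded). Let $V$ be the number of extreme points that maximize $\lambda Cx$ for some $\lambda\neq0$. Then $|N_{ex}|\le V$.

Our main result concerns the model of Ref. 3-7:

$$X=\{x\in R^n\mid Ax\le \mathbf 1\},\qquad A=\bar A+\sigma G,\qquad \|\bar A^i\|\le1. \tag{1}$$

Here $A$ is $m\times n$ and $G$ has independent standard normal entries. The matrix $C$ is fixed and arbitrary of rank $l$, and $m>n\ge l\ge2$. Put

$$L=n\ln m,\qquad K=2^{15}L^6\max\{1/\sigma,\,4L\},\qquad D=\min\{mn,\,K^3\}.$$

**Theorem 1.1.** In model (1):

(i) for every $t\ge0$,
$$P\big(V>2(2KD)^{l-1}e^t\big)\le 2\exp\Big(-\frac{t^2}{8(l-1)\ln D}\Big);$$

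(ii) for every integer $r\ge1$,
$$(E\,V^r)^{1/r}\le 10\,(2K)^{l-1}D^{(2r+1)(l-1)}.$$

Since $D\le mn$, the bound in (ii) has order $\sigma^{-(l-1)}$ in the noise for every $r$. Since $D\le K^3$, it is also polynomial in $n$, $\ln m$ and $1/\sigma$ for fixed $l$ and $r$.

The second result concerns problems in the form of Ref. 1, with exact sign constraints.

**Theorem 1.2.** Let $X=\{x\in R^n\mid Ax\le b,\ x\ge0\}$, with $m\ge2$, $n\ge l\ge2$ and $q=m+n$. Let the entries of $A$, $b$, $C$ be independent Gaussians of standard deviation $\sigma\le1$. Suppose the mean of each row of $(A,b)$ and of $C$ has norm at most 1. There is an absolute constant $\kappa$ such that, for every $t\ge0$,
$$P\big(|N_{ex}|>(q^\kappa/\sigma)^l\,e^t\big)\le 9\exp\Big(-\frac{t^2}{16\,l\ln q}\Big).$$

The third result shows that a quasi-polynomial tail cannot be avoided.

**Theorem 1.3.** For every integer $k\ge3$ there is an instance of (1) with $l=2$, $n=k+1$ and $m=3k$ such that, for every $\sigma\le1$,
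$$P\big(|N_{ex}|\ge2^{k-2}\big)\ge e^{-13k^3}.$$

The proof of Theorem 1.1 has two parts. Bases with $\rho$ nearly vanishing multipliers or slacks are rare, with a frequency that is a $\rho$th power (Section 3). The remaining bases are few for deterministic reasons: they fall into few classes, and two bases of one class differ by $O(l+\rho)$ exchanges (Section 4).

The use of multipliers and slacks to separate the vertices of a shadow is due to Bach and Huiberts (Ref. 8), building on Ref. 7. The idea of tolerating several near ties in exchange for a higher power of the probability appears, for 0-1 programs, in Röglin and Teng (Ref. 10). Other borrowed devices are credited where they are used.

## 2. BASES AND THE CORNERS OF THEIR WEIGHT SETS

Multiplying $A$ by a positive constant does not change $V$. Hence we may assume $\sigma\le1/(4L)$, so that $K=2^{15}L^6/\sigma$. For use in Section 6 we allow unequal variances. Throughout Sections 2-5,

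$$A^i=\bar A^i+\sigma_iG^i,\qquad \|\bar A^i\|\le1,\qquad \sigma\le\sigma_i\le\frac1{4L}. \tag{2}$$

Note that $L>n\ge2$. Let $W$ be the row space of $C$. Consider pairs $(B,J)$ with $J\subset B\subset\{1,\dots,m\}$, $|B|=n$ and $|J|=n-l+1$. We call a pair *admissible* if:

(a) the rows $A^i$, $i\in B$, are linearly independent;

(b) the projections on $W^\perp$ of the rows $A^i$, $i\in J$, are affinely independent;

(c) the unique $y\in R^J$ satisfying
$$\sum_{i\in J}y_i=1,\qquad c:=\sum_{i\in J}y_iA^i\in W \tag{3}$$
is nonnegative.

Admissibility depends only on the rows in $B$. Let $x$ solve $A^ix=1$, $i\in B$. An admissible pair with $x\in X$ is a *corner*. The $y_i$ are its *multipliers*. Define

$$s_i(x)=(1-A^ix)/\|x\|. \tag{4}$$

The numbers $s_i(x)$ with $i\notin B$ are the *slacks* of the corner.

In the language of Ref. 1, a corner is a feasible basis together with an extreme ray of its cone of optimal weights. Let $U$ be the number of corners. Counting all pairs gives

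$$U\le\binom mn\binom n{l-1}\le m^n=e^L. \tag{5}$$

**Lemma 2.1.** Almost surely $V\le U$.

*Proof.* Almost surely (a) and (b) hold for all pairs, and each extreme point has exactly $n$ tight constraints. Let an extreme point with tight set $B$ maximize $\lambda Cx$, where $\lambda\neq0$. By duality the nonzero vector $\lambda C$ is a nonnegative combination of the rows in $B$. Therefore the system
$$y\ge0,\qquad \sum_{i\in B}y_i=1,\qquad \sum_{i\in B}y_iA^i\in W$$
is solvable. It has $n-l+1$ equations, so a basic solution is supported on some $J\subset B$ of size $n-l+1$. Then $(B,J)$ is a corner. Different extreme points have different sets $B$. Q.E.D.

Let $\mathcal G$ be the event that $\|G^i\|\le4L$ for all $i$. On $\mathcal G$ every row of $A$ has norm at most 2. The standard inequality $P(\|G^i\|>\sqrt n+a)\le e^{-a^2/2}$, with $a=3L$, gives

$$P(\mathcal G^c)\le me^{-9L^2/2}\le e^{-4L^2}. \tag{6}$$

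Put $\gamma=\sigma/(8nL)$.

**Lemma 2.2.** Suppose at most $n$ rows, each with $\|G^i\|\le4L$, are moved by at most $\gamma$ each. Then their joint density at the new position is at least half of that at the old position.

*Proof.* For one row the logarithm of the density decreases by at most
$$\frac{4L\gamma}{\sigma_i}+\frac{\gamma^2}{2\sigma_i^2}\le\frac1{2n}+\frac1{128n^2L^2}.$$
The sum of $n$ such terms is less than $\ln2$. Q.E.D.

Finally, let $\bar U$ be the largest expected number of corners among all subproblems obtained by keeping a subset of the $m$ constraints. By (5), $\bar U$ is finite.

REMARK 2.1. The lemmas of Sections 3 and 4 apply to each of these subproblems, with the same values of $L$, $K$, $D$ and $\bar U$.

## 3. ALMOST DEGENERATE CORNERS

Fix integers $u,\rho\ge1$ and put

$$\eta_0=\frac{\sigma}{768\,n^4L},\qquad \eta=\frac{\eta_0}u,\qquad M=12n^2u. \tag{7}$$

Thus $8n\eta M=\gamma$. A multiplier or slack is *small* if it is at most $\eta$. We write $E[Y;\mathcal G]$ for the expectation of $Y$ times the indicator of $\mathcal G$.

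To treat the multipliers we translate rows within their own affine hull. Such translations are used in Ref. 3 and 6. Here they move $\rho$ multipliers independently of one another.

**Lemma 3.1.** Let $Y$ be the number of corners with at least $\rho$ small multipliers. Then
$$E[Y;\mathcal G]\le\tfrac16u^{-\rho}\,\bar U.$$

*Proof.* Every corner has a multiplier of size at least $1/n$, and this multiplier is not small. Fix a pair $(B,J)$, a set $S\subset J$ of size $\rho$, and $j\in J-S$. Let $\mathcal E$ be the event that $\mathcal G$ holds, $(B,J)$ is a corner, $y_j\ge1/n$, and $y_i\le\eta$ for all $i\in S$.

For $\nu\in\{0,\dots,M-1\}^S$ define
$$\theta=2\eta\sum_{i\in S}\nu_i(e_i-e_j)\in R^J,\qquad w=\sum_{i\in J}\theta_iA^i,$$
where the $e_i$ are unit vectors. Let $\Phi_\nu$ replace $A^i$ by $A^i-w$ for every $i\in J$, leaving the other rows unchanged.

On the rows in $J$, the map $\Phi_\nu$ is multiplication by $I-\mathbf 1\theta^T$. This matrix has determinant $1-\sum\theta_i=1$. Hence $\Phi_\nu$ preserves Lebesgue measure and condition (a). It preserves (b) because it translates all rows in $J$ by the same vector.

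Let $A\in\mathcal E$. Since $wx=\sum\theta_i=0$, the point $x$ is unchanged and remains feasible. Moreover
$$\sum_{i\in J}(y_i+\theta_i)(A^i-w)=c+w-w=c.$$
So the new multipliers are $y+\theta$. They are nonnegative, because only $\theta_j$ can be negative and $|\theta_j|\le2n\eta M=\gamma/4<1/n$. Thus $(B,J)$ is a corner of $\Phi_\nu A$.

For $i\in S$ the new multiplier lies in $[2\eta\nu_i,\,2\eta\nu_i+\eta]$. Therefore the $M^\rho$ sets $\Phi_\nu\mathcal E$ are disjoint. Also $\|w\|\le2\eta M\rho\cdot4\le\gamma$, so $P(\Phi_\nu\mathcal E)\ge P(\mathcal E)/2$ by Lemma 2.2. It follows that
$$P(\mathcal E)\le2M^{-\rho}P\big((B,J)\text{ is a corner}\big).$$
Summing over $S$, $j$ and $(B,J)$, we obtain
$$E[Y;\mathcal G]\le2n^{\rho+1}M^{-\rho}\,\bar U=2n(12nu)^{-\rho}\,\bar U\le\tfrac16u^{-\rho}\,\bar U.\qquad\text{Q.E.D.}$$

For the slacks we use the sampling argument of Clarkson and Shor (Ref. 13), which avoids a factor $m^\rho$.

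**Lemma 3.2.** Let $Y'$ be the number of corners with at least $\rho$ small slacks. Then
$$E[Y';\mathcal G]\le4(12u)^{-\rho}\,\bar U.$$

*Proof.* Fix $(B,J)$ and condition on values of the rows in $B$ that make the pair admissible. Then $x$ is fixed, and the $s_i=s_i(x)$, $i\notin B$, are independent. Put
$$p_i=P(0\le s_i\le\eta,\ \|G^i\|\le4L),\qquad p_i'=P(s_i<0).$$

Adding $2\eta\nu\,x^T/\|x\|$ to $A^i$ lowers $s_i$ by $2\eta\nu$. For $\nu=1,\dots,M$ these translations have length at most $\gamma$. They carry the event defining $p_i$ into disjoint subsets of $\{s_i<0\}$. Lemma 2.2 gives $p_i\le2p'_i/M$.

Hence the conditional probability that $\mathcal G$ holds and $(B,J)$ is counted in $Y'$ is at most
$$\sum_{|S|=\rho}\ \prod_{i\in S}p_i\prod_{i\notin S\cup B}(1-p_i')\ \le\ (2/M)^\rho\,P(x\text{ violates exactly }\rho\text{ constraints}),$$
where $S$ ranges over sets disjoint from $B$. Let $U_\rho$ be the number of admissible pairs whose point violates exactly $\rho$ constraints. We have shown that $E[Y';\mathcal G]\le(2/M)^\rho\,E\,U_\rho$.

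Now delete each constraint independently with probability $1/n$. A pair counted in $U_\rho$ becomes a corner of the remaining subproblem with probability $(1-1/n)^nn^{-\rho}\ge n^{-\rho}/4$. Therefore $E\,U_\rho\le4n^\rho\,\bar U$. Since $2n/M\le1/(12u)$, the assertion follows. Q.E.D.

## 4. A DECOMPOSITION OF THE REMAINING CORNERS

In this section $A$ is a fixed matrix with rows of norm at most 2. We identify row and column vectors.

Consider a corner with point $x$ and with $c$ as in (3). Let $\bar x$ be the projection of $x$ on $W$. Since $c\cdot\bar x=c\cdot x=1$, the unit vector $\omega=\bar x/\|\bar x\|$ is defined. Since $\|c\|\le2$, there is a $\tau\ge1$ for which

$$z=c+\tau\omega \tag{8}$$

has norm 3. We call $z\in W$ the *position* of the corner. This passage along a normal to a surrounding sphere comes from the approximation of convex bodies (Ref. 14).

**Lemma 4.1.** For two corners, the second denoted by primes,
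$$\sum_{i\in J}y_i\,s_i(x')\le\tfrac14\|z-z'\|^2.$$

*Proof.* By feasibility, $c\cdot x'\le1$ and $c'\cdot x\le1$. Hence both numbers
$$\alpha=(c-c')\cdot\omega=\frac{1-c'\cdot x}{\|\bar x\|},\qquad \alpha'=(c'-c)\cdot\omega'=\frac{1-c\cdot x'}{\|\bar x'\|}$$
are nonnegative. The inequality $\|a+b\|^2\ge4a\cdot b$ gives
$$\|z-z'\|^2\ge4(c-c')\cdot(\tau\omega-\tau'\omega')=4(\tau\alpha+\tau'\alpha')\ge4\alpha'.$$
Finally, $\sum y_is_i(x')=(1-c\cdot x')/\|x'\|\le\alpha'$. Q.E.D.

Put $\rho_0=\lceil2L^2\rceil$. We call a corner *ordinary* if it has:

(i) fewer than $\rho$ small multipliers;

(ii) fewer than $\rho$ small slacks;

(iii) fewer than $\rho_0$ slacks of size at most $\eta_0$.

Define

$$h=l-1+2(\rho-1),\qquad R(u,\rho)=(Ku)^{l-1}D^h. \tag{9}$$

**Theorem 4.1.** There are at most $R(u,\rho)$ ordinary corners.

*Proof.* Take a maximal $\eta$-separated subset of the sphere of radius 3 in $W$. The open balls of radius $\eta/2$ about its points are disjoint and lie in a shell of thickness $\eta$. Comparing volumes, the subset has at most
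$$2l(1+6/\eta)^{l-1}\le(28/\eta)^{l-1}$$
points. Assign each ordinary corner to a point of this subset nearest to its position. Two positions in the same class are then at distance at most $2\eta$.

Each basis $B$ belongs to at most $n^{l-1}$ corners, and $28n/\eta\le Ku$ by (7). It therefore suffices to prove that a class contains at most $D^h$ different bases.

Fix a corner $(B,J)$ of the class, and let $(B',J')$ be any other. By Lemma 4.1,
$$\sum_{i\in J}y_is_i(x')\le\eta^2,$$
and all terms are nonnegative. Thus $y_i>\eta$ implies $s_i(x')\le\eta$. An index of $B-B'$ must therefore lie in $B-J$, or carry a small multiplier of the first corner, or carry a small slack of the second. Consequently

$$|B-B'|\le(l-1)+(\rho-1)+(\rho-1)=h. \tag{10}$$

We count the bases $B'$ in two ways.

*First count.* At most $(mn)^h$ bases can be reached from $B$ by at most $h$ exchanges.

*Second count.* Let $g=\min\{h,n\}$. By (10), $B'$ contains some $I\subset B$ of size $n-g$. There are at most $n^g$ such sets; fix one. The vector $\xi'=(x',1)/\|x'\|$ lies in the $(g+1)$-dimensional subspace of $R^{n+1}$ orthogonal to the vectors $(-A^i,1)$, $i\in I$. Since $\|x'\|\ge1/2$, we have $\|\xi'\|\le3$.

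The ball of radius 3 in this subspace can be covered by $(37/\eta_0)^{g+1}$ sets of diameter at most $\eta_0/3$. In each set that is used, fix one of the corners falling into it, with basis $B''$ and point $x''$. We have $s_i(x')=(-A^i,1)\cdot\xi'$ and $\|(-A^i,1)\|\le3$. So if $\xi'$ lies in the same set, every $i\in B'$ satisfies $s_i(x'')\le\eta_0$.

By (iii), fewer than $n+\rho_0$ indices have this property. This leaves at most $(n+\rho_0)^g$ choices for $B'-I$. Since $n(n+\rho_0)\le K$ and $37/\eta_0\le K$, the class has at most $K^{2g+1}\le K^{3h}$ bases.

The smaller of the two counts is $D^h$. Q.E.D.

REMARK 4.1. The parameter $u$ occurs in (9) with the power $l-1$, whatever the value of $\rho$. In Section 3 it occurs with the power $-\rho$. This difference produces the tail bound. Condition (iii) uses the fixed threshold $\eta_0$ in order to keep $u$ out of the second count.

## 5. THE DISTRIBUTION OF $|N_{ex}|$

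We first bound $\bar U$, which so far has appeared only on the right of our inequalities.

**Lemma 5.1.** $\bar U\le3R(1,1)$.

*Proof.* Take $u=\rho=1$ and a subproblem attaining $\bar U$. For these parameters (ii) implies (iii). By Lemmas 3.1 and 3.2, the corners that are not ordinary contribute at most $(\frac16+\frac13)\bar U$ to $E[U;\mathcal G]$. By Theorem 4.1, the ordinary ones contribute at most $R(1,1)$. By (5) and (6), $E[U;\mathcal G^c]\le\frac12$. Hence
$$\bar U\le R(1,1)+\tfrac12\bar U+\tfrac12,$$
and the assertion follows. Q.E.D.

**Theorem 5.1.** Under (2), for all integers $u,\rho\ge1$,
$$P\big(V>2R(u,\rho)\big)\le2u^{-\rho}.$$

*Proof.* Write $R=R(u,\rho)$. If $R\ge e^L$, the probability is zero by (5) and Lemma 2.1. Otherwise (9) gives $u<e^L$ and, since $D\ge6$, also $\rho\le h<L$. Thus

$$u^{-\rho}\ge e^{-L^2}\ge8e^{-4L^2}. \tag{11}$$

Let $Z$ be the number of corners that are not ordinary. Apply Lemmas 3.1 and 3.2 with the parameters $(u,\rho)$, and Lemma 3.2 once more with $(1,\rho_0)$. This gives
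$$E[Z;\mathcal G]\le\big(\tfrac12u^{-\rho}+4\cdot12^{-\rho_0}\big)\bar U\le\big(\tfrac12u^{-\rho}+e^{-4L^2}\big)\,3R,$$
where we used Lemma 5.1 and $R(1,1)\le R$.

On $\mathcal G$, Theorem 4.1 shows that $U>2R$ implies $Z>R$. By Markov's inequality, (6) and (11),
$$P(U>2R)\le\tfrac32u^{-\rho}+4e^{-4L^2}\le2u^{-\rho}.$$
Lemma 2.1 completes the proof. Q.E.D.

**Corollary 5.1.** Statements (i) and (ii) of Theorem 1.1 hold under (2). In particular they hold in model (1).

*Proof.* (i) The case $t=0$ is trivial. For $t>0$ take
$$\rho=\Big\lceil\frac t{4\ln D}\Big\rceil,\qquad u=\big\lceil e^{t/(2l-2)}\big\rceil .$$
Then $D^{2(\rho-1)}\le e^{t/2}$ and $u^{l-1}\le2^{l-1}e^{t/2}$, so $R(u,\rho)\le(2KD)^{l-1}e^t$. Also
$$u^{-\rho}\le\exp\big(-t^2/(8(l-1)\ln D)\big).$$
Now apply Theorem 5.1.

(ii) Take $\rho=r(l-1)+1$, so that $h=(2r+1)(l-1)$, and put $R_1=2R(1,\rho)$. Theorem 5.1 with $u=2^j$, $j\ge0$, gives
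$$E\,V^r\le R_1^r\Big(1+\sum_{j\ge0}2^{(j+1)(l-1)r}\cdot2\cdot2^{-j\rho}\Big)\le5\,(2^{l-1}R_1)^r.$$
Taking $r$th roots gives (ii). Q.E.D.

REMARK 5.1. Almost surely each feasible basis has at most $n$ adjacent feasible bases. After its first nondominated basis, the method of Ref. 1 therefore needs at most $n|N_{ex}|$ nondominance tests. For fixed $l$, Theorem 1.1 shows that with probability at least $1-\delta$ this number is at most a polynomial in $m,n,1/\sigma$ times
$$\exp\sqrt{8(l-1)\ln D\,\ln(2/\delta)}.$$
A bound on the expectation alone gives the factor $1/\delta$.

REMARK 5.2. For fixed $l$, any procedure whose work is bounded by a polynomial in $m$, $n$ and $|N_{ex}|$ has polynomial expected work, whatever the degree of that polynomial. Work bounds of degree greater than one in the output arise for methods that operate in the space of objective values (see Ref. 15).

## 6. GENERAL RIGHT-HAND SIDES AND EXACT SIGN CONSTRAINTS

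We now derive Theorem 1.2. The right-hand side is handled by adding one variable, as in Ref. 3 and 5. The sign constraints are handled by a small random change of coordinates.

**Lemma 6.1.** Let $X=\{x\in R^n\mid a_ix\le b_i,\ i=1,\dots,q\}$ with $q\ge n+2$. Let the vectors $(a_i,b_i)$ be independent spherical Gaussians, with means of norm at most 1 and standard deviations in $[\sigma',1]$. Let $C$ be fixed of rank $l$, where $2\le l\le n$. There is an absolute constant $\kappa'$ such that, for $t\ge0$,
$$P\big(|N_{ex}|>(q^{\kappa'}/\sigma')^le^t\big)\le2\exp\big(-t^2/(16\,l\ln q)\big).$$

*Proof.* Consider
$$\hat X=\{(x,x_0)\mid a_ix+(1-b_i)x_0\le1,\ i=1,\dots,q\},$$
with the $l+1$ objectives $(Cx,x_0)$. Let $\hat V$ be the corresponding value of $V$. Almost surely the constraint matrix of $\hat X$ has rank $n+1$, and the extreme points of $X$ and $\hat X$ are nondegenerate.

Let $x\in N_{ex}$ have tight set $B$. Then $\sum_{i\in B}y_ia_i=\lambda C\ne0$ for some $y\ge0$ and $\lambda>0$. The face of $\hat X$ on which $B$ is tight contains $(x,1)$, so it contains an extreme point of $\hat X$. This face maximizes $\sum y_i(a_i,1-b_i)$, which is a nonzero combination of the $l+1$ objectives. An extreme point of $\hat X$ arises in this way from at most $n+1$ sets $B$. Thus $|N_{ex}|\le(n+1)\hat V$.

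Divide the constraint matrix of $\hat X$ by $4\hat L$, where $\hat L=(n+1)\ln q$. This leaves $\hat V$ unchanged, and (2) now holds with $\sigma'/(4\hat L)$ in place of $\sigma$. In Corollary 5.1 we then have $D\le q^2$, and $K$ is at most a fixed power of $q$ divided by $\sigma'$. The assertion follows. Q.E.D.

*Proof of Theorem 1.2.* Give each objective an independent $N(0,\sigma^2)$ constant term $c_k$; this does not affect dominance. Let $H$ be the $(m+l)\times(n+1)$ matrix with rows $(A^i,-b_i)$ and $(C^k,c_k)$. Write $\tilde x=(x,1)$.

Let $T=I+F$ be of order $n+1$. The last row of $F$ is zero. Its other entries are independent centered Gaussians, independent of $H$, with standard deviation
$$\sigma'=\sigma/(100q^6).$$

Consider the problem of maximizing the last $l$ components of $H\tilde x$, subject to
$$(H\tilde x)_i\le0\quad(i\le m),\qquad (T\tilde x)_j\ge0\quad(j\le n).$$
Let $v(T,H)$ be its number of nondominated extreme points. The quantity to be bounded is $v(I,H)$. For invertible $T$, an affine substitution shows that

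$$v(I,H)=v(T,HT). \tag{12}$$

Almost surely $C$ has rank $l$. Given the objective rows of $H$, Lemma 6.1 applies to $v(T,H)$. Put $a=(q^{\kappa'}/\sigma')^le^t$ and $\beta=\exp(-t^2/(16\,l\ln q))$. Then

$$P\big(v(T,H)>a\big)\le2\beta. \tag{13}$$

Let $\mathcal H$ be the event that every entry of $H$ is within $2q\sigma$ of its mean. Let $\mathcal F$ be the event that every entry of $F$ is at most $2q\sigma'$ in absolute value. Each matrix has at most $q^2$ entries, so each event fails with probability at most $2q^2e^{-2q^2}\le e^{-q^2}$.

Fix $T$ in $\mathcal F$. For $H$ in $\mathcal H$, the entries of $HT-H$ are at most $6q^3\sigma'$ in absolute value. Hence passing from $H$ to $HT$ lowers the logarithm of the density of $H$ by at most
$$12q^6\sigma'/\sigma+18q^8(\sigma'/\sigma)^2<0.13 .$$
The Jacobian of $H\mapsto HT$ is
$$|\det T|^{m+l}\ge(1-2q^2\sigma')^{q^2}\ge0.99.$$
By (12) and a change of variables,
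$$P\big(v(I,H)>a,\ \mathcal H\big)\le2P\big(v(T,H)>a\mid T\big).$$

Average this over $T$ in $\mathcal F$, an event of probability at least $1/2$, and use (13). We get
$$P\big(v(I,H)>a\big)\le8\beta+e^{-q^2}.$$
If $t\le q$, then $e^{-q^2}\le\beta$. If $t>q$, the probability is zero, because $X$ has at most $2^q$ extreme points. Finally, $a\le(q^\kappa/\sigma)^le^t$ for a suitable absolute $\kappa$. Q.E.D.

REMARK 6.1. Integrating the tail in Theorem 1.2 shows that, in this model too, $E|N_{ex}|^r$ is polynomial in $q$ and $1/\sigma$ for fixed $l$ and $r$.

## 7. AN EXAMPLE

We prove Theorem 1.3. The example uses the expansion of a parabola in iterated tent maps (see Ref. 16). As in Ref. 7 and 17, a polytope with few constraints has a shadow so close to a smooth curve that the shadow must have many vertices.

The constraints, on the variables $z_0,\dots,z_k$, are
$$z_j\ge0,\qquad z_j\le2z_{j-1},\qquad z_j\le2-2z_{j-1},\qquad j=1,\dots,k.$$
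The objectives are
$$z_0\qquad\text{and}\qquad f(z)=\sum_{j=1}^k4^{-j}z_j.$$

All feasible points lie in $[0,1]^{k+1}$. Let $p(z)=z(1-z)$ and $\Delta(z)=\min\{2z,2-2z\}$. Then
$$4p(z)=\Delta(z)+p(\Delta(z)),$$
and $z+p(z)$ is increasing on $[0,1]$. Hence a feasible point satisfies $4p(z_{j-1})\ge z_j+p(z_j)$, with equality when $z_j=\Delta(z_{j-1})$. Multiplying by $4^{-j}$ and summing, we find that for each $z_0\in[0,1]$

$$p(z_0)-\tfrac14\,4^{-k}\le\max f\le p(z_0), \tag{14}$$

the maximum being taken over $z_1,\dots,z_k$.

Substitute $x=5(z-\frac12\mathbf 1)$. The constraints become $\bar Ax\le\mathbf 1$, with rows of norm at most $2/\sqrt5<1$. They define a polytope $\bar X\subset[-\frac52,\frac52]^n$, where $n=k+1$. Let $C^1x$ and $C^2x$ be the two objectives without their constant terms.

For $0\le\theta\le1$, let $\bar\varphi(\theta)$ and $\varphi(\theta)$ be the maxima of $\theta C^1x+C^2x$ over $\bar X$ and over the perturbed set $X$. Then $0\le\bar\varphi\le1$. The maximum of $\theta z+p(z)$ is $(1+\theta)^2/4$. So by (14), $\bar\varphi$ is within $\frac14 4^{-k}$ of a quadratic $Q$ with leading coefficient $1/4$.

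Suppose that all entries of $A-\bar A$ are at most $a=4^{-k}/(20n)$ in absolute value, and put $\varepsilon=4^{-k}/8$. Then $|(A^i-\bar A^i)x|\le\varepsilon$ on $\bar X$. By homogeneity,
$$(1+\varepsilon)^{-1}\bar X\subset X\subset(1-\varepsilon)^{-1}\bar X.$$
Therefore $|\varphi-\bar\varphi|\le2\varepsilon$, and $|\varphi-Q|\le\frac124^{-k}$.

Let $\varphi$ be linear on an interval of length $d$. Comparing the second differences of $\varphi$ and $Q$ at the two ends and the midpoint gives $d^2/8\le2\cdot4^{-k}$, that is, $d\le2^{2-k}$. So the convex function $\varphi$ has at least $2^{k-2}$ different slopes on $(0,1)$. Each slope is the value of $C^1x$ at an extreme point that is optimal for a positive weight $(\theta,1)$. Hence $|N_{ex}|\ge2^{k-2}$.

For $\sigma\le1$, each of the $3k(k+1)$ entries of $A-\bar A$ is at most $a$ in absolute value with probability at least $a/2$. For $k\ge3$ we have $\ln(2/a)\le3.1k$ and $3k(k+1)\le4k^2$. The event considered therefore has probability at least $e^{-13k^3}$. Q.E.D.

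REMARK 7.1. Take $\sigma=1$ in this example. Then $K$ and $D$ are polynomial in $k$, and the level $2^{k-2}$ corresponds to $t=k\ln2-O(\ln k)$ in Theorem 1.1 (i). Thus $t^2$ cannot be replaced there by $t^\alpha$ for any $\alpha>3$. In particular, the probability of exceeding a polynomial threshold by a factor $T$ is not in general bounded by $\exp(-T^\epsilon)$ for any $\epsilon>0$.

## 8. CONCLUSIONS

For a fixed number of objectives and Gaussian errors in the data, the set generated by the Multicriteria Simplex Method has polynomial size in every moment. Very large sets do occur, but only with quasi-polynomially small probability. For two objectives these statements apply to the shadow that underlies the smoothed analysis of the ordinary simplex method.

Three matters remain open.

- The best power of $t$ in the tail lies between 2 and 3, and we have not determined it.
- We have not optimized the powers of $m$ and $n$. For the expectation with $l=2$, those of Ref. 6 and 7 are much smaller.
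- Our proofs perturb every entry of $A$, so they do not cover errors that preserve a given pattern of zeros.
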